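# How Routers Break Ties: The Infinite-Width Limit of Top-$K$ Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $\mu$P, the router logits of a wide Mixture-of-Experts (MoE) model coincide at initialisation, so Top-$K$ selects experts according to vanishing fluctuations. Existing limits with a fixed number of experts either describe this first selection only, or remove the ties with order-one bias or noise. We derive the limit of the whole training run without either. For deep MoEs with smooth nonlinear experts, trained by SGD or Adam under almost every learning-rate schedule, the routing history converges in total variation at rate $n^{-1/2+o(1)}$ in the width $n$. The limit ranks experts by deterministic logits and breaks ties with a Gaussian field. For linear experts and SGD, a limit exists for every schedule. An explicit example shows that the limiting loss is random and that ties can decide the routing at arbitrarily late steps.

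## 1. Introduction

An MoE layer combines several experts through a learned router (Jacobs et al., 1991). Sparse MoEs evaluate only the $K$ experts with the largest router logits (Shazeer et al., 2017). This choice is discontinuous: a very small change in the logits can alter which experts are trained.

For dense networks, Tensor Programs give a deterministic infinite-width limit of training under $\mu$P (Yang and Hu, 2021; Yang and Littwin, 2023). Dhir, Cevher and Vankadara (2026), henceforth DCV, study this limit for one MoE block with finitely many linear experts. They show that soft routing remains symmetric across experts. Their Proposition 4 shows that Top-$K$ breaks the symmetry, because the set selected *at initialisation* converges to the Top-$K$ set of a Gaussian vector.

Their analysis of later steps requires a random bias or router noise (Remark 29). With a learned bias, it also assumes a margin between logits whose proof is left open (Remark 31). The fixed-expert mean-field theory of Vankadara et al. (2026) likewise conditions on bias or noise. This leaves open whether ordinary Top-$K$ training has an infinite-width limit at all.

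We prove that it does. Conditioning on the first selection is not enough, since ties recur during training. A central limit theorem is also not enough, since it says nothing about the sign of a logit gap whose limiting variance is zero. The main step is to exclude this degeneracy.

Our contributions are:

- We identify the limit of the full Top-$K$ routing history and of the trained outputs, with a rate. The result holds at any fixed depth, for SGD and Adam, on an open set of schedules of full measure (Theorem 6). On that set it also proves the margin assumption of DCV.
- For linear experts under SGD, including the model of DCV, we prove convergence with no exceptional learning rates (Theorem 7).
- We solve an example in which the limiting loss is random, specialisation is a random event, and ties persist to every horizon with positive probability (Proposition 8).

## 2. Setup

Write $\langle a,b\rangle_n=a^\top b/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. Only the width $n$ grows.

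**Definition 1.** *For an input $\xi\in\mathbb R^{d_{\rm in}}$, let $h^0=U\xi\in\mathbb R^n$. For $\ell=1,\dots,L$, let*

$$
\begin{aligned}
z^\ell_k&=\langle r^\ell_k,h^{\ell-1}\rangle_n+b^\ell_k\quad(k\in[m]),\qquad S^\ell=\operatorname{TopK}(z^\ell),\\
h^\ell&=\rho h^{\ell-1}+\sum_{k\in S^\ell}G_k(z^\ell,S^\ell)\,E^\ell_k(h^{\ell-1}).
\end{aligned}
$$

*The outputs are $f_j=\langle v_j,h^L\rangle_n$. Here $\rho\in\{0,1\}$, and $G$ is the softmax over $S^\ell$ or the sigmoid. Exact ties are broken by index. Each expert has the form $E(h)=\phi_q(W_q\cdots\phi_1(W_1h))$, with its own $n\times n$ matrices.*

**Assumption 2.** *Each activation is non-constant, real on $\mathbb R$ and entire, with $|\phi'(u+iv)|\le Ce^{Cv^2}$. All inputs are non-zero. The loss $\mathcal L_t$ is a real-analytic function of the outputs on batch $t$, and each of its derivatives has polynomial growth.*

The identity, GELU, erf and every Gaussian smoothing of a non-constant Lipschitz function are admissible. So are the squared and cross-entropy losses.

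The *vector parameters* are the columns of $U$, the $r^\ell_k$ and the $v_j$. Their initial entries are $\mathcal N(0,1)$, and those of the expert matrices are $\mathcal N(0,1/n)$, all independent. The initial biases are arbitrary constants and may all be zero.

We fix batches $0,\dots,T$ and a schedule $\eta=(\eta_0,\dots,\eta_{T-1})$. The last batch is only evaluated. With $\gamma_t=n\nabla\mathcal L_t$, vector parameters and matrices are updated by

$$
\theta\leftarrow\theta-\eta_tQ_t(\gamma_0,\dots,\gamma_t),\qquad W\leftarrow W-\frac{\eta_t}{n}Q_t(\gamma_0,\dots,\gamma_t).
$$

For SGD, $Q_t=\gamma_t$. For Adam, $Q_t=\widehat m_t/\sqrt{\widehat v_t+\epsilon^2}$ entrywise, with fixed $\epsilon>0$, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. Biases are either frozen or updated by $b\leftarrow b-\eta_t\nabla_b\mathcal L_t$. Selected sets are held constant when differentiating.

This is the $\mu$P-MoE scaling of DCV, with Adam as in their equation (178). Their network is the case $L=q=1$, $\phi_1=\mathrm{id}$, $\rho=0$.

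A *decision* is a step, an input in that step's batch, and a block. A *history* $s$ assigns a $K$-subset of $[m]$ to each decision. Let $\mathbf S_n$ be the history produced by training. The *forced run* of $s$ uses the sets prescribed by $s$ in place of Top-$K$. All forced runs share the same initial parameters.

An *observable* is a logit, an output, a loss, or a normalised inner product of two features. A *gap* is a difference $\Delta=z_k-z_l$, with $k\ne l$, at one decision of one forced run.

We write $Y_n=\widetilde O(a_n)$ if $\|Y_n\|_{L^p}=O(n^\delta a_n)$ for all $p<\infty$ and $\delta>0$. By Markov's inequality, this implies $\mathbb P(|Y_n|>n^\delta a_n)=O(n^{-D})$ for all $\delta,D>0$.

## 3. Prescribed and Soft Routing

A forced run is a smooth function of the initial parameters. Soft routing is the case $K=m$, which has only one history.

### 3.1. Forced runs have Gaussian fluctuations

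We use the following expansion, proved in Appendix B.

**Proposition 3 (Forced runs).** *Fix any schedule. On an extension of the probability space, there are i.i.d. standard Gaussian vectors $Z_1,\dots,Z_n$ of fixed dimension such that every observable of every forced run satisfies*

$$
c_n=\mathring c+\frac1n\sum_{\alpha=1}^nI_c(Z_\alpha)+\widetilde O(n^{-1}).\tag{1}
$$

*The constant $\mathring c$ and the function $I_c$ do not depend on $n$, and $I_c(Z_1)$ is centred with all moments finite.*

Thus the variables $\sqrt n(c_n-\mathring c)$ converge, jointly over all histories, to a centred Gaussian family $(N_c)$ with covariance $\mathbb E[I_cI_{c'}]$.

### 3.2. Symmetry creates ties and fluctuations resolve them

**Proposition 4 (Persistent ties).** *Suppose experts $k,l$ of one block have equal initial biases, and that a history selects both or neither at each decision of that block before step $t$. Then $\mathring z_k=\mathring z_l$ at every decision of that block at step $t$.*

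**Proof.** Exchanging the initial parameters of the two experts, including their router vectors, preserves the initial law. In this forced run it exchanges their logits at step $t$. The two logits have the same law, so their deterministic limits agree. ∎

No choice of learning rate removes these ties. The next result shows that they are generically resolved at order $n^{-1/2}$.

**Proposition 5 (Non-degenerate gaps).** *There is an open set $\mathcal R\subset\mathbb R^T$, containing $0$ and with Lebesgue-null complement, such that for $\eta\in\mathcal R$:*

1. *every gap has $\operatorname{Var}N_\Delta>0$;*
2. *every gap between experts with different initial biases has $\mathring\Delta\ne0$.*

The proof is in Appendix C. We move one initial router vector towards the initial feature of the input. The response of the gap to this move bounds its variance from below. The response is positive at initialisation and analytic in the most recent learning rate, which permits an induction over steps.

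For soft routing without bias, Propositions 3–5 extend the symmetry result of DCV to deep nonlinear MoEs. For $\eta\in\mathcal R$, they also show that the asymmetry has order exactly $n^{-1/2}$.

## 4. Sparse MoEs

### 4.1. Top-$K$ training has a limit in law

Define a random history $\mathbf S$ by visiting the decisions in the order of computation. At each decision, the earlier choices determine the limiting logits $\mathring z_k$ and their fluctuations $N_{z_k}$. Select the $K$ largest pairs

$$
(\mathring z_k,\ N_{z_k}),\qquad k\in[m],\tag{2}
$$

in lexicographic order. Write $\mathring c(s)$ for the limit of an observable in the forced run of $s$.

**Theorem 6 (Top-$K$ limit).** *Under Assumption 2, for SGD or Adam, let $\eta\in\mathcal R$ and $\delta>0$.*

1. *Rule (2) almost surely has no ties, and*
$$d_{\rm TV}(\mathbf S_n,\mathbf S)=O(n^{-1/2+\delta}).$$
2. *There is a coupling under which, with probability $1-O(n^{-1/2+\delta})$, we have $\mathbf S_n=\mathbf S$ and every observable of the actual run satisfies*
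$$|c_n-\mathring c(\mathbf S)|\le n^{-1/2+\delta}.$$
3. *If the initial biases in each block are distinct, then $\mathbf S$ is deterministic. For every $D$, with probability $1-O(n^{-D})$, we have $\mathbf S_n=\mathbf S$ and all gaps exceed a width-independent positive constant in absolute value.*

The proof is in Appendix D. The limit is a finite mixture of deterministic trajectories, weighted by Gaussian orthant probabilities. Proposition 4 of DCV is the marginal of the first decision, and part 3 gives the margin assumed in their Remark 31. Since $\mathcal R$ is a neighbourhood of $0$, it includes all sufficiently small constant learning rates.

### 4.2. Linear experts have no exceptional learning rates

**Theorem 7 (Every schedule).** *Under Assumption 2, suppose all activations are the identity and the optimiser is SGD. For every $\eta\in\mathbb R^T$, there is a random history $\mathbf S$ such that*
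$$(\mathbf S_n,c_n)\Rightarrow(\mathbf S,\mathring c(\mathbf S))$$
*jointly over all observables.*

Here each gap is an exact analytic function of one Wishart matrix of fixed size. If its Gaussian term vanishes, the first non-zero Taylor term decides the tie (Appendix E.1).

### 4.3. Specialisation is a random event

Consider the network of DCV without bias, with softmax gating and $2\le K<m$. Train it by SGD at a constant rate $\eta>0$ on the single scalar example $\xi=1$, with loss $(f-y)^2/2$ and $y\ne0$. Let $S_t$ be the limiting selection at step $t$, and put $J=|S_0\cap S_1|$. Let $P_S$ be the orthogonal projection of $\mathbb R^m$ onto the vectors supported on $S$ with zero sum.

**Proposition 8 (An explicit random limit).**

1. *For independent standard Gaussian vectors $\varepsilon,\varepsilon',\varepsilon''\in\mathbb R^m$, the law of $(S_0,S_1)$ is given by*
$$
S_0=\operatorname{TopK}(\varepsilon),\qquad S_1=\operatorname{TopK}\Big(\varepsilon+\frac{\eta y}{\sqrt K}\varepsilon'+\frac{2\eta y}{K}P_{S_0}\varepsilon''\Big).
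$$
*Every pair of sets has positive probability. The output after one step converges in law to the non-constant variable $3\eta yJ/K^2$.*
2. *If $\eta<K/3$, the limiting logit vector at step $2$ is non-constant exactly when $0<J<K$.*
3. *For all $\eta$ outside a countable set and every $T\ge1$, both events*
$$\{S_0=\dots=S_T\},\qquad\{S_0=\dots=S_{T-1}\ne S_T\}$$
*have positive probability. On both, all limiting logits vanish through step $T$.*

The proof is in Appendix E.2. Top-$K$ can therefore create an order-one preference between experts in two steps, but it need not do so by any fixed time. By part 3, conditioning on a fixed number of early selections does not make the limit deterministic.

## 5. Discussion

Top-$K$ training has an infinite-width limit without added symmetry breaking, and this limit can retain randomness from the initialisation. Variation between seeds then does not vanish with width, so the object that is stable across widths is the law of the loss.

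The horizon, depth and number of experts are fixed throughout. Unsmoothed ReLU and zero-initialised routers are not covered. For Adam or nonlinear experts, we exclude a closed null set of schedules that depends on the model and data. We have not shown that this set avoids a given large constant learning rate.

## Appendix Roadmap

- **Appendix A** discusses earlier results and the origin of our tools.
- **Appendix B** writes forced runs as Tensor Programs and proves Proposition 3.
- **Appendix C** proves that gaps are non-degenerate.
- **Appendix D** passes from forced runs to Top-$K$ training.
- **Appendix E** treats linear experts and the example.

## Appendix A. Full Related Work

The closest results are those of DCV and Vankadara et al. (2026). The latter note that their fixed-expert mean-field theory does not capture the fluctuations that decide the selection. Jiang et al. (2026) let the number of experts diverge and use random initial biases in their limit theory. Zhu and Li (2026) obtain random limits of Transformers at initialisation, where the randomness comes from attention scores.

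Bordelon and Pehlevan (2023) compute finite-width fluctuations of dense networks by field-theoretic methods. Agazzi et al. (2026) prove quantitative Gaussian-process limits. Wen et al. (2026) prove a central limit theorem for *split* programs, in which computed scalars never enter a matrix product. They apply it to training polynomial networks, where they also obtain positive variance at all but finitely many learning rates under a condition at initialisation. Proposition 5 has a similar aim, but our dynamics are not polynomial in the learning rate. Our programs are not split and include Adam, so we prove the expansion we need directly.

Appendix B uses Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011) to couple a run with its limit, in the spirit of Reeves (2025). It then uses the adjoint error representation from numerical analysis (Becker and Rannacher, 2001). The first-order limit recursion is that of Yang and Littwin (2023). The variance bound in Appendix C is of Cramér–Rao type, as in Cacoullos (1982). The Gaussian basis in Appendix E is related to the one used by Chizat et al. (2024) for deep linear networks.

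## Appendix B. Tensor Programs for Forced Runs

### B.1. The program

Call a function *tame* if it is smooth and it and each of its derivatives have polynomial growth. A *program* is a fixed finite list of vectors $X_j=F_j(X_{<j})\in\mathbb R^n$, of three kinds.

- **Init:** $X_j$ is an independent standard Gaussian vector.
- **MatMul:** $X_j=AX_i$ or $A^\top X_i$, where $A$ is one of finitely many independent matrices with i.i.d. $\mathcal N(0,1/n)$ entries.
- **OuterNonlin:** $X_{j,\alpha}=n^{-1}\sum_\beta\psi_j(X_{<j,\alpha};X_{<j,\beta})$, with $\psi_j$ tame and independent of $n$.

The *scalars* of the program are the numbers $\langle\mathbf 1,X_j\rangle_n$. Storing scalars as constant vectors, OuterNonlin expresses coordinatewise maps, inner products and gates.

The forced runs together form one program. Indeed, Cauchy's estimate shows that the activations are tame. The map $Q_t$ is tame, and for Adam it is bounded. For a layer $p=Wh$, the scaled gradient has entries $\sum_i d_{i,\alpha}h_{i,\beta}$, where $i$ runs over the batch and $d_i=n\nabla_{p_i}\mathcal L$ is the backward signal. Multiplication by a trained matrix or its transpose is therefore a MatMul with the initial matrix plus an OuterNonlin.

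If a parameter enters the $\psi_j$ in a jointly tame way, then by the chain rule the derivatives of the $X_j$ in that parameter are again program vectors.

### B.2. Corresponding infinite-width limit

We represent limits as functions of independent standard Gaussian *coordinates*, with $\langle x,y\rangle=\mathbb E[xy]$.

Start with one coordinate for each initial vector. A *query* specifies a matrix, a side (right or left), and a function of the existing coordinates. The function must have all moments, have unit norm, and be orthogonal to earlier queries with the same matrix and side. Each query creates one new coordinate. For a given $A$, denote the right queries and their new coordinates by $e_a,g_a$, and the left ones by $e'_b,g'_b$.

Fix a finite list of queries, with $\nu$ coordinates in total, and let $n\ge\nu$. For $Z\in\mathbb R^{n\times\nu}$ with rows $Z_\alpha$, put $x[Z]=(x(Z_\alpha))_\alpha$. We identify each coordinate with its column of $Z$.

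Let $\hat e_a$ be the Gram–Schmidt orthonormalisation of the $e_a[Z]$ in $\langle\cdot,\cdot\rangle_n$, and define $\hat e'_b$ likewise. If a residual is zero, choose a unit vector orthogonal to the preceding ones, as a measurable function of them.

**Lemma 9 (Coupling).** *There is a matrix $Z$ with i.i.d. standard Gaussian entries, whose first columns are the initial vectors, such that for every $A$,*

$$
A\hat e_a=g_a+\sum_{b\text{ before }a}\big(\langle g'_b,\hat e_a\rangle_n-\langle\hat e'_b,g_a\rangle_n\big)\hat e'_b.\tag{3}
$$

*The symmetric identity holds for $A^\top\hat e'_b$.*

**Proof.** Process the queries in order. Let $\mathcal F$ be generated by the initial vectors, the products $A\hat e_a$ and $A^\top\hat e'_b$ revealed so far, and the auxiliary vectors introduced below. Let $\Pi,\Pi'$ project onto the spans of the right and left vectors used so far for $A$.

We maintain the following invariant. Given $\mathcal F$, the matrices $(I-\Pi')A(I-\Pi)$ are independent, each distributed as $(I-\Pi')\widetilde A(I-\Pi)$ for a fresh copy $\widetilde A$.

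A new $\hat e_a$ is $\mathcal F$-measurable and satisfies $\Pi\hat e_a=0$. Hence $(I-\Pi')A\hat e_a$ is conditionally $\mathcal N(0,I-\Pi')$, and is independent of the action of $(I-\Pi')A$ on the remaining orthogonal directions. The vector $\Pi'A\hat e_a$ is already known. The invariant is thus preserved.

Set $g_a=(I-\Pi')A\hat e_a+\Pi'\zeta$, with $\zeta$ a fresh standard Gaussian vector. Then $g_a$ is standard Gaussian and independent of $\mathcal F$, and $A\hat e_a-g_a$ lies in the range of $\Pi'$. Treat left queries symmetrically. For $b$ before $a$, the vector $A^\top\hat e'_b-g'_b$ lies in the range of $\Pi$, so $\langle\hat e'_b,A\hat e_a\rangle_n=\langle g'_b,\hat e_a\rangle_n$. This gives (3). ∎

We now assign a limit variable $x_j$ to each program line. For Init, $x_j$ is its coordinate. For OuterNonlin,

$$
x_j(u)=\mathbb E_{u'}\,\psi_j\big(x_{<j}(u);x_{<j}(u')\big),
$$

where $u'$ is an independent copy of the coordinates $u$.

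For $X_j=AX_i$, take the component of $x_i$ orthogonal to the right queries of $A$. If it is non-zero, normalise it and make it a new query. Then put

$$
x_j=\widehat Ax_i+\sum_b\langle x_i,g'_b\rangle e'_b,\qquad\widehat Ax=\sum_a\langle x,e_a\rangle g_a.\tag{4}
$$

Transposes are treated symmetrically. By induction, every $x_j$ has all moments.

### B.3. Proof of Proposition 3

We prove (1) jointly for the scalars of any program. For $c_n=\langle\mathbf 1,X_J\rangle_n$, define adjoint vectors by

$$
\Lambda_J=\mathbf 1,\qquad\Lambda_i=\sum_{i<j\le J}D_iF_j(X)^\top\Lambda_j.
$$

These are program vectors. A line $X_j=AX_i$ contributes $A^\top\Lambda_j$. An OuterNonlin line contributes the vector with entries

$$
\frac1n\sum_\beta\big[\Lambda_{j,\alpha}\,\partial_{1,i}\psi_j(X_\alpha;X_\beta)+\Lambda_{j,\beta}\,\partial_{2,i}\psi_j(X_\beta;X_\alpha)\big].
$$

Append these lines for each scalar, and apply Lemma 9 to the queries of the enlarged program. Put $\bar X_j=x_j[Z]$ and $R_j=F_j(\bar X_{<j})-\bar X_j$. Since $x_j$ has all moments, $\|\bar X_j\|_\infty=\widetilde O(1)$.

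**Step 1: $\|R_j\|_n=\widetilde O(n^{-1/2})$.** For Init, $R_j=0$. For OuterNonlin, condition on $Z_\alpha$. Apart from one diagonal term of size $\widetilde O(n^{-1})$, the entry $R_{j,\alpha}$ is an average of independent centred variables with all moments.

For MatMul, let $\widehat\Gamma$ be the empirical Gram matrix of all queries and coordinates, and let $\Gamma=\mathbb E\widehat\Gamma$. Then $\widehat\Gamma-\Gamma=\widetilde O(n^{-1/2})$. The Gram–Schmidt coefficients are smooth functions of $\widehat\Gamma$ near $\Gamma$, and form the identity matrix at $\Gamma$. The event that $\widehat\Gamma$ leaves a fixed neighbourhood of $\Gamma$ has probability $O(n^{-D})$ for all $D$, so it is negligible by Hölder's inequality.

A new coordinate is independent of everything before it. Hence $\langle e'_b,g_a\rangle=0$ for $b$ before $a$, and $\langle g'_b,e_a\rangle=0$ for $b$ after $a$. Since $x_i$ lies in the span of the $e_a$ and $\|A\|_{\rm op}=\widetilde O(1)$, comparing (3) with (4) proves the claim.

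**Step 2: $Y_j:=X_j-\bar X_j$ satisfies $\|Y_j\|_n=\widetilde O(n^{-1/2})$.** Suppose this holds for $i<j$. Then $\|Y_i\|_\infty\le\sqrt n\|Y_i\|_n=\widetilde O(1)$. Each derivative of $\psi_j$ is therefore uniformly $\widetilde O(1)$ between $X$ and $\bar X$. For every kind of line,

$$
\|Y_j\|_n\le\|R_j\|_n+\widetilde O(1)\sum_{i<j}\|Y_i\|_n,
$$

which closes the induction. The same bounds hold for the adjoint lines.

**Step 3: adjoint identity.** Taylor expansion at $X$ gives

$$
Y_j=\sum_{i<j}D_iF_j(X)Y_i+R_j+q_j,\qquad\frac1n\sum_\alpha|q_{j,\alpha}|\le\widetilde O(1)\sum_{i<j}\|Y_i\|_n^2=\widetilde O(n^{-1}).
$$

Pair this with $\Lambda_j$ and sum over $j\le J$. By the adjoint recursion, all terms in $Y$ cancel except $\langle\mathbf 1,Y_J\rangle_n$. Since $\|\Lambda_j\|_\infty=\widetilde O(1)$ and $\|\Lambda_j-\bar\Lambda_j\|_n=\widetilde O(n^{-1/2})$, we obtain

$$
c_n=\langle\mathbf 1,\bar X_J\rangle_n+\sum_{j\le J}\langle\bar\Lambda_j,R_j\rangle_n+\widetilde O(n^{-1}).\tag{5}
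$$

The first term is an i.i.d. average with mean $\mathring c=\mathbb Ex_J$.

**Step 4: linearising the residuals.** Let $\lambda_j$ be the limit variable of $\Lambda_j$. For OuterNonlin, the $j$th term of (5) is $n^{-2}\sum_{\alpha,\beta}H(Z_\alpha,Z_\beta)$, where

$$
H(u,u')=\lambda_j(u)\big[\psi_j(x_{<j}(u);x_{<j}(u'))-x_j(u)\big].
$$

We have $\mathbb E_{u'}H=0$. So $H_1(u')=\mathbb E_uH(u,u')$ is centred, and both conditional means of $H(u,u')-H_1(u')$ vanish.

The double average of $H-H_1$ is $\widetilde O(n^{-1})$. This is clear for its diagonal. In the $2p$th moment of the off-diagonal sum, a term survives only if each index occurs at least twice, which leaves $O(n^{2p})$ terms. The $j$th term of (5) is thus $n^{-1}\sum_\beta H_1(Z_\beta)+\widetilde O(n^{-1})$.

For $X_j=AX_i$, the variable $x_i$ lies in the span of the right queries. The variable $\lambda_j$ lies in the span of the left queries, because the enlarged program computes $A^\top\Lambda_j$. By (3),

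$$
\langle\hat e'_b,A\hat e_a\rangle_n=
\begin{cases}\langle g'_b,\hat e_a\rangle_n,&b\text{ before }a,\\ \langle\hat e'_b,g_a\rangle_n,&a\text{ before }b.\end{cases}
$$

Near $\Gamma$, it follows that $\langle\bar\Lambda_j,A\bar X_i-\bar X_j\rangle_n=\Psi(\widehat\Gamma)$ for a smooth $\Psi$ independent of $n$. Step 1 forces $\Psi(\Gamma)=0$. The term therefore equals $D\Psi(\Gamma)[\widehat\Gamma-\Gamma]+\widetilde O(n^{-1})$, whose leading part is a centred i.i.d. average. Transposes are symmetric. Summing these contributions gives (1). ∎

Since $\mathring c$ is the limit in probability of $c_n$, it does not depend on which program is used to compute $c_n$.

### B.4. Continuity in the schedule

**Lemma 10.** *If $\eta$ enters the $\psi_j$ in a jointly tame way, then each $\mathring c$ is continuous in $\eta$.*

**Proof.** Collect the initial coordinates and the Gaussian terms $\widehat Ax_i$ of all MatMul lines in a centred Gaussian vector $V$. Terms with the same matrix and side have covariance $\langle x_i,x_{i'}\rangle$. All other pairs of distinct entries are independent.

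We show inductively that $x_j=\Phi_j(V,\mu(\eta))$, where $\Phi_j$ is a fixed tame function and both the finite list $\mu(\eta)$ and $\operatorname{Cov}V$ are continuous. For OuterNonlin, append $\eta$ and the square root of the current covariance to $\mu$.

For $X_j=AX_i$, let $y_p$ be the earlier inputs to $A^\top$, with Gaussian terms $V_p$. Gaussian integration by parts gives $\langle x_i,g'_b\rangle=\sum_p\mathbb E[\partial_{V_p}\Phi_i]\langle y_p,e'_b\rangle$. Hence (4) reads

$$
x_j=\widehat Ax_i+\sum_p\mathbb E[\partial_{V_p}\Phi_i]\,y_p.
$$

The new coefficients and covariances are continuous by dominated convergence. So is $\mathbb Ex_j$. ∎

## Appendix C. Logit Gaps Are Non-Degenerate

### C.1. A variance lower bound

Fix a history and a gap $z^\ell_k-z^\ell_l$ for an input $\xi$ at step $t$. Keep this input and its prescribed selections in blocks $1,\dots,\ell-1$. For $\tau\le t$, let $\Delta_\tau$ be the gap obtained by evaluating them with the parameters of the forced run at step $\tau$. The original gap is $\Delta_t$.

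Let $w$ be the feature $h^{\ell-1}$ in this evaluation at $\tau=0$. It does not depend on the initial router vector $r=r^\ell_k$. Replace $r$ by $r+\omega w$ before training, and let a dot denote $\partial_\omega$ at $\omega=0$. Then $\dot\Delta_\tau$ is a program scalar. Call its limit $\kappa_\tau$.

At $\tau=0$,

$$
\kappa_0=\lim_n\mathbb E\|w\|_n^2>0,\qquad\mathring\Delta_0=b^\ell_k-b^\ell_l.\tag{6}
$$

To see positivity, note that $h^0$ has variance $|\xi|^2>0$. Each matrix is used once in this forward pass, so (4) maps a non-zero input to a fresh non-degenerate Gaussian. A non-constant continuous function of such a Gaussian has positive variance. The limiting expert outputs are independent of each other and of the residual term, and the selected gates are positive. Each feature thus has positive variance.

Gaussian integration by parts in $r$ gives

$$
\mathbb E\dot\Delta_t=\mathbb E[w^\top\nabla_r\Delta_t]=\mathbb E[(\Delta_t-\mathring\Delta_t)\,r^\top w].
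$$

Also $\mathbb E(r^\top w)^2=n\,\mathbb E\|w\|_n^2$. Cauchy–Schwarz and (1) now yield

$$
\operatorname{Var}N_{\Delta_t}\ge\kappa_t^2/\kappa_0.\tag{7}
$$

### C.2. Analyticity in the last learning rate

**Lemma 11.** *For $\tau\ge1$ and fixed $\eta_0,\dots,\eta_{\tau-2}$, both $\mathring\Delta_\tau$ and $\kappa_\tau$ are real-analytic functions of $\sigma=\eta_{\tau-1}\in\mathbb R$.*

**Proof.** Order the program in three parts:

- $\mathcal P_1$ computes $w$ and the forced run at $\omega=0$, up to the update direction at step $\tau-1$;
- $\mathcal P_2$ computes the dotted versions of these lines;
- $\mathcal P_3$ computes the forward pass for $\Delta_\tau$ together with its dotted version.

Only $\mathcal P_3$ depends on $\sigma$. All variables below are limit variables. Let SG be the Banach space of sub-Gaussian variables, with norm $\inf\{a>0:\mathbb Ee^{x^2/a^2}\le2\}$.

**Step 1: sub-Gaussian bounds.** The vector parameters, features, pre-activations and backward signals of $\mathcal P_1$ belong to SG. This follows by induction. Formula (4) gives a Gaussian plus a linear combination of earlier matrix inputs. The learned part of a matrix product, or a vector update, is a linear combination of earlier such variables for SGD and is bounded for Adam. On $\mathbb R$, $\phi$ has linear growth and $\phi'$ is bounded.

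The learned part of a matrix at step $\tau$ acts as an integral operator

$$
(\mathcal K(\sigma)x)(u)=\mathbb E_{u'}\big[(k_0+\sigma k_1)(u,u')\,x(u')\big].
$$

The kernels depend only on the coordinates of $\mathcal P_1$. For Adam they are bounded. For SGD they are finite sums of products $d(u)h(u')$ with $d,h\in{\rm SG}$. In both cases, $\mathcal K(\sigma)$ is an affine family of bounded operators $L^2\to{\rm SG}$.

The dotted kernels have all moments. Thus $\dot{\mathcal K}(\sigma)$ is an affine family of bounded operators $L^2\to L^p$, for each $p<\infty$.

**Step 2: one probability space for all $\sigma$.** A matrix $A$ occurring in $\mathcal P_3$ is applied there only to one pair $h(\sigma),\dot h(\sigma)$, on the right. On reaching this pair, extend the existing right queries to an orthonormal basis of the current separable $L^2$ space. Extend $\widehat A$ by sending the added basis elements to new independent Gaussian coordinates.

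Then $\widehat A$ is an isometry into a Gaussian space and does not depend on $\sigma$. For each fixed $\sigma$, the joint law agrees with that of Appendix B.2. In both constructions, the new part of $(\widehat Ah,\widehat A\dot h)$ is a Gaussian pair independent of the past, with covariance equal to the Gram matrix of the two residuals. Formula (4) now defines an operator $\mathring A$, bounded from $L^2$ to every $L^p$.

The undotted variables of $\mathcal P_3$ do not depend on coordinates created by left queries of $\mathcal P_2$. Indeed, suppose this holds for $h$. Its inner products with those coordinates vanish, so its pre-activation is

$$
p=\widehat Ah+\sum_{b\in\mathcal P_1}\langle h,g'_b\rangle e'_b+\mathcal K(\sigma)h.\tag{8}
$$

This involves only coordinates of $\mathcal P_1$ and coordinates created on the right, so the property propagates. The $e'_b$ in (8) are linear combinations of backward signals of $\mathcal P_1$. By Step 1, (8) is therefore an affine family of bounded maps $L^2\to{\rm SG}$.

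**Step 3: activations.** Call a curve of random variables *analytic* if it is real-analytic into $L^{p'}$ for every $p'<\infty$, with a radius that may depend on $p'$. Sums, products and expectations of analytic curves are analytic, by Hölder's inequality.

Suppose $p(\sigma)$ is real-analytic into SG. We claim that $\phi(p(\sigma))$ and $\phi'(p(\sigma))$ are analytic. Near a real $\sigma_*$, write $p(\sigma)=\sum_jp_j(\sigma-\sigma_*)^j$, and set $M_R=\sum_{j\ge1}|p_j|R^j$. Then $\|M_R\|_{\rm SG}\to0$ as $R\to0$.

For small $R$, the series converges almost surely on the complex disc of radius $R$, and $|\operatorname{Im}p|\le M_R$ there. On this disc, Assumption 2 gives

$$
|\phi(p)|+|\phi'(p)|\le C'(1+|p_0|+M_R)\,e^{CM_R^2}.
$$

For any given $p'$, the right side belongs to $L^{p'}$ once $R$ is small enough. Cauchy's estimate then bounds the $L^{p'}$ norm of the $j$th Taylor coefficient by $C''R^{-j}$. This proves the claim.

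**Step 4: the forward pass.** The vector parameters, the biases and their dotted versions are affine in $\sigma$. Suppose the input $h$ of a layer and its dotted version are analytic. By (8), $p$ is real-analytic into SG. Also

$$
\dot p=\mathring A\dot h+\mathcal K(\sigma)\dot h+\dot{\mathcal K}(\sigma)h
$$

is analytic. By Step 3, so are the output $\phi(p)$ and its dotted version $\phi'(p)\dot p$.

Logits and their dotted versions are sums of bias terms and expectations of products. Gates are real-analytic functions of the logits. Induction through the layers reaches $\mathring\Delta_\tau$ and $\kappa_\tau$. ∎

### C.3. Proof of Proposition 5

Setting $\eta_{\tau-1}=0$ leaves the parameters unchanged. Hence

$$
\kappa_\tau(\eta_0,\dots,\eta_{\tau-2},0)=\kappa_{\tau-1}(\eta_0,\dots,\eta_{\tau-2}).
$$

Whenever the right side is non-zero, Lemma 11 shows that $\kappa_\tau$ vanishes for only a discrete set of $\eta_{\tau-1}$. By Lemma 10, the zero set of $\kappa_\tau$ is closed. Starting from (6), induction and Fubini's theorem show that it is null and does not contain $0$.

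The same argument applies to $\mathring\Delta_\tau$ when the two initial biases differ. There are finitely many gaps. Let $\mathcal R$ be the complement of the union of these zero sets, viewed as subsets of $\mathbb R^T$, and apply (7). ∎

## Appendix D. Proof of Theorem 6

If two histories agree before a decision, their logits at that decision agree at every width. Their limits agree too, and their Gaussian fluctuations agree almost surely. Rule (2) is therefore well defined. By Proposition 5, it almost surely has no ties.

For a history $s$, let $\mathcal D(s)$ consist of the gaps $z_k-z_l$ of its forced run with $k$ selected and $l$ not selected. Induction over the decisions gives

$$
\{\Delta>0\ \ \forall\Delta\in\mathcal D(s)\}\subset\{\mathbf S_n=s\}\subset\{\Delta\ge0\ \ \forall\Delta\in\mathcal D(s)\}.\tag{9}
$$

If some $\Delta\in\mathcal D(s)$ has $\mathring\Delta<0$, then $\mathbb P(\mathbf S=s)=0$, and (1) gives $\mathbb P(\mathbf S_n=s)=O(n^{-D})$.

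Otherwise, let $\mathcal D_0$ be the gaps in $\mathcal D(s)$ with zero limit. The same induction, applied to rule (2), gives

$$
\mathbb P(\mathbf S=s)=\mathbb P(N_\Delta>0\ \ \forall\Delta\in\mathcal D_0).\tag{10}
$$

Put $N_{n,\Delta}=n^{-1/2}\sum_\alpha I_\Delta(Z_\alpha)$ and $a_n=n^{-1/2+\delta}$. Outside an event of probability $O(n^{-D})$, all gaps with positive limit are positive, and $|\sqrt n\Delta-N_{n,\Delta}|<a_n$ on $\mathcal D_0$. There, by (9), the event $\{\mathbf S_n=s\}$ lies between the two events

$$
\{N_{n,\Delta}>\pm a_n\ \ \forall\Delta\in\mathcal D_0\}.
$$

We use the multivariate Berry–Esseen theorem (Bentkus, 2003). For i.i.d. centred vectors in fixed dimension, with identity covariance and finite third moment, it states that the normalised sum and the standard Gaussian assign probabilities differing by $O(n^{-1/2})$, uniformly over convex sets. Any other covariance reduces to this case by a linear change of variables on its range.

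We may therefore replace $N_{n,\Delta}$ by $N_\Delta$ at cost $O(n^{-1/2})$. Each $N_\Delta$ has positive variance, so $\mathbb P(|N_\Delta|\le a_n)=O(a_n)$. Comparing with (10) and summing over the finitely many histories proves part 1.

For part 2, take a maximal coupling of $\mathbf S_n$ and $\mathbf S$. The actual run is the forced run of $\mathbf S_n$, and (1) holds simultaneously for all forced runs.

For part 3, Proposition 5 gives $\mathring\Delta\ne0$ for every gap, so rule (2) never uses its second entry. With probability $1-O(n^{-D})$, every gap is within $\tfrac12\min_\Delta|\mathring\Delta|$ of its limit. This gives both $\mathbf S_n=\mathbf S$ and the margin. ∎

## Appendix E. Derivation of the Results for Linear Experts

### E.1. Proof of Theorem 7

Let $M$ bound the number of MatMul lines in any forced run. Give the initial coordinates generation $0$. For $j=0,\dots,M-1$ in turn, query every coordinate of generation $j$ with every matrix on both sides. The resulting coordinates are its *children* and have generation $j+1$.

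Apply Lemma 9 and put $\widehat\Sigma=Z^\top Z/n$, which is almost surely positive definite. Let $\mathcal V_j$ be the span of the columns of generation at most $j$. By (3), each $A$ and $A^\top$ maps $\mathcal V_j$ into $\mathcal V_{j+1}$ for $j<M$. In the basis of columns, the coefficients are analytic functions of $\widehat\Sigma$ that do not depend on $n$.

With linear experts and SGD, all other operations are linear combinations, inner products and analytic functions of scalars. By induction, every vector parameter, feature and backward signal lies in $\mathcal V_M$, with coefficients analytic in $\widehat\Sigma$. Each gap therefore has the exact form

$$
\Delta=F_\Delta(\widehat\Sigma),
$$

where $F_\Delta$ is analytic near $I$ and independent of $n$.

The central limit theorem gives $\sqrt n(\widehat\Sigma-I)\Rightarrow\Xi$, a Gaussian matrix with a density on the symmetric matrices. If $F_\Delta$ vanishes near $I$, then $\Delta=0$ with probability tending to one. Otherwise, let $P_\Delta$ be its first non-zero homogeneous Taylor term at $I$, of degree $j_\Delta\ge0$. Jointly over these gaps,

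$$
n^{j_\Delta/2}\Delta\Rightarrow P_\Delta(\Xi).
$$

A non-zero polynomial vanishes on a null set, so $P_\Delta(\Xi)\ne0$ almost surely. The vector of signs of all gaps, with values in $\{-1,0,1\}$, thus converges in law.

The history $\mathbf S_n$ is a fixed function of this vector, so it converges too. Finally, Proposition 3 gives $c_n-\mathring c(\mathbf S_n)\to0$ in probability. ∎

The limits of forced runs are obtained by setting $\widehat\Sigma=I$. The columns are then orthonormal. By (3), $A$ sends a column to its child under $A$, plus its parent if the column was created by $A^\top$. The rule for $A^\top$ is symmetric.

### E.2. Proof of Proposition 8

Write $h=U\xi$, $u_k=\langle v,W_kh\rangle_n$ and $\chi=f-y$. Put $d_k=\partial f/\partial z_k=G_k(u_k-f)$, with $G_k=0$ for unselected experts. The simultaneous updates are

$$
\begin{aligned}
h&\leftarrow h-\eta\chi\sum_k(G_kW_k^\top v+d_kr_k),&r_k&\leftarrow r_k-\eta\chi d_kh,\\
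v&\leftarrow v-\eta\chi\sum_kG_kW_kh,&W_k&\leftarrow W_k-\eta\chi G_k\,vh^\top/n.
\end{aligned}\tag{11}
$$

Below, $A_k$ and $r_k$ denote initial values, and numerical subscripts denote steps.

**Part 1.** Fix $S_0$. At finite width,

$$
z_{1,k}=\langle r_k,h_0\rangle_n-\eta\chi_0\Big[\sum_jG_{0,j}\langle r_k,A_j^\top v_0\rangle_n+\sum_jd_{0,j}\langle r_k,r_j\rangle_n+d_{0,k}\langle h_0,h_1\rangle_n\Big].
$$

The vectors $h_0$, $r_k$ and $A_j^\top v_0/\|v_0\|_n$ are independent standard Gaussians. Multiplied by $\sqrt n$, their distinct pairwise inner products converge to independent standard normals. In particular, jointly,

$$
\sqrt n\,z_0\Rightarrow\varepsilon,\qquad\sqrt n\,u_0\Rightarrow\varepsilon'',\qquad\sqrt n\,d_0\Rightarrow K^{-1}P_{S_0}\varepsilon''.
$$

The first sum in brackets, multiplied by $\sqrt n$, converges to $K^{-1/2}\varepsilon'_k$. Also $\chi_0\to-y$, $\langle r_k,r_j\rangle_n\to\mathbf 1_{k=j}$ and $\langle h_0,h_1\rangle_n\to1$. These limits give the stated law, since the limiting scores almost surely have no ties. The independent term $\varepsilon'$ gives every pair positive probability.

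We now work at $\widehat\Sigma=I$ and put $\vartheta=\eta y/K$. Let $a_k$ be the child of $h_0$ under $A_k$, and $a'_k$ the child of $v_0$ under $A_k^\top$. Then

$$
h_1=h_0+\vartheta\sum_{j\in S_0}a'_j,\qquad v_1=v_0+\vartheta\sum_{j\in S_0}a_j.
$$

Up to terms of generation two, $W_{1,k}h_1=a_k+2\vartheta\mathbf 1_{k\in S_0}v_0$. Hence $u_{1,k}=3\vartheta\mathbf 1_{k\in S_0}$. Since $z_1=0$, the selected gates equal $1/K$, and $f_1=3\vartheta J/K$.

**Part 2.** The vector with entries $d_{1,k}=K^{-1}(u_{1,k}-f_1)\mathbf 1_{k\in S_1}$ has zero sum. It is non-zero exactly when $0<J<K$. From (11),

$$
\langle r_k,h_2\rangle=-\eta\chi_1d_{1,k},\qquad\langle h_1,h_2\rangle=1+K\vartheta^2-\eta\chi_1f_1.
$$

Since $r_{2,k}=r_k-\eta\chi_1d_{1,k}h_1$, we obtain

$$
z_2=-\eta\chi_1\big(2+K\vartheta^2-\eta\chi_1f_1\big)\,d_1.
$$

If $\eta<K/3$, then $0\le f_1/y<1$. Thus $\chi_1\ne0$ and $\chi_1f_1\le0$, so the coefficient of $d_1$ is non-zero.

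**Part 3.** Force the same set $S$ at steps $0,\dots,T-1$. The exchange argument of Proposition 4 shows that the limits $u_{t,k}$ agree for $k\in S$, so $d_t=0$ for $t<T$.

In the limit, (11) then leaves the $r_k$ fixed. It keeps $h_t,v_t$ in the span of $h_0,v_0$ and their descendants, which is orthogonal to every $r_k$. All limiting logits therefore vanish through step $T$, and the selected gates equal $1/K$.

Each limit $\chi_t$ is consequently a polynomial in $\eta$, equal to $-y$ at $0$. Exclude the countably many roots of these polynomials.

The vectors $h_t,v_t$ have generation at most $t$. By (11), the generation-$(t+1)$ part of $h_{t+1}$ is $-\eta\chi_t/K$ times a sum of $K$ orthogonal isometric images of the generation-$t$ part of $v_t$. The same holds with $h$ and $v$ exchanged. The generation-$t$ part of $h_t$ thus has norm

$$
\prod_{\tau<t}\frac{|\eta\chi_\tau|}{\sqrt K}>0.
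$$

Hence the limiting Gram matrix of $h_0,\dots,h_T$ is positive definite.

At finite width, a router vector $r_l$ with $l\notin S$ is never updated and affects no other parameter in this forced run. Given all remaining initial parameters, the vectors $(\sqrt n\,z_{t,l})_{t\le T}$ for $l\notin S$ are independent centred Gaussians with covariance $(\langle h_t,h_{t'}\rangle_n)_{t,t'}$.

Their joint limit has full support and is independent of the fluctuations of the logits in $S$. With positive probability, all these fluctuations lie below those in $S$ at every step up to $T$. Also with positive probability, they do so before $T$ and one of them is the largest at step $T$. These are the two stated events. ∎
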